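# Counting Laps: A Corrected Regret Bound with a Short Proof for Reward-Asymmetric Cascading Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the main theorem of Guo et al. (2025), a gap-dependent regret bound for `mCascadeUCB-Intervals` in multi-agent cascading bandits with private rewards. The theorem cannot be proved as stated: it is false whenever the list has at least two positions and does not contain every item. We show that the claimed inequality holds on all instances, with smaller constants, once the players also keep certified good items in the list. The same argument gives a valid bound for the unchanged algorithm. The proof counts the laps that items make around a queue, and its only outside ingredient is Hoeffding's inequality.

**Keywords:** Cascading Bandits, Multiplayer, Information Asymmetry, Elimination, Regret Analysis

## 1 Introduction

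A recommender learns about an item only if the user reads far enough to reach it. The *cascading bandit* of Kveton et al. (2015) models this with a user who scans a list of $K$ items and leaves at the first click. Guo et al. (2025) let $M$ players build the list together, each choosing one of $L$ components for every position. In their reward-asymmetric setting, the players see each other's choices but receive private clicks.

Their main result, Theorem 5 of that paper, asserts that the elimination algorithm `mCascadeUCB-Intervals` has regret

$$R_T\le \sum_{e=K+1}^{L^M}\frac{12+48K+48\sqrt K}{\Delta_{e,K}}\log T+\Big(\frac{\pi^2}{3}M+2\Big)L^M, \tag{1}$$

where $\Delta_{e,K}$ is the gap between item $e$ and the $K$-th best item. Their argument uses the regret decomposition of Kveton et al. (2015), a comparison of observation counts, a linear program, and a summation lemma of Kveton et al. (2014). One of its steps is invalid, and the statement itself must change.

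**Our contribution.** We prove three results.

- **A counterexample.** The unchanged algorithm violates (1) for every $2\le K<L^M$. See Theorem 2.
- **The bound that the unchanged algorithm does satisfy.** It is logarithmic in $T$, and it implies (1) when the optimal items are close to one another. See Theorem 3.
- **The full inequality after a repair.** With one added test, (1) holds on every instance, in the same model and with the same confidence intervals. See Theorem 4.

Both upper bounds come from one short proof, which uses none of the four tools listed above. We do not treat the two action-asymmetric settings of Guo et al. (2025).

**Related Works.** Cycling through joint arms and announcing eliminations by visible deviations is due to Chang and Lu (2023). Wang et al. (2026) apply this device to a multiple-click model, where they state bounds with inverse squared gaps.

The idea behind the repair is known. Bubeck et al. (2013) combine acceptance with rejection to identify the best arms, and Zhong et al. (2020) do so under cascade feedback. Our two tests have the form used by Boursier and Perchet (2019) for bandits with collisions. For top-$K$ bandits with summed rewards, Rejwan and Mansour (2020) show on a three-level instance that omitting accepted arms causes inverse squared gap regret, and they respond by keeping those arms in play. Our counterexample and repair are cascade counterparts of theirs.

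Measuring regret from the $K$-th best mean is standard for multiple plays (Anantharam et al. (1987), Besson and Kaufmann (2018)). Charging the absences of an optimal arm to the surviving suboptimal arms also occurs in the phased analysis of Boursier and Perchet (2019). Here that count is made directly on a queue, without phases, and is closed by the inequality $\min(x,y)\le\sqrt{xy}$.

## 2 Preliminaries and Problem Statements

### 2.1 Single-Agent Cascading Bandits

There are $N$ items with unknown attraction probabilities. For the analysis, label them so that $w(1)\ge\dots\ge w(N)$, and write $\Delta_{a,b}=w(b)-w(a)$. The items of $A^*=\{1,\dots,K\}$ are *optimal*, and the rest are *suboptimal*. We assume $K<N$, so that there is something to learn, and $w(K)>w(K+1)$, so that (1) is finite.

In round $t$ a list $A_t$ of length $K$ is shown, and each item $e$ receives an independent Bernoulli draw with mean $w(e)$. The draws of the listed items are observed in order, up to and including the first 1. The reward is 1 if there is such a draw, and 0 otherwise. Since $A_t$ is chosen before the draws, the expected regret is

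$$R_T=\mathbb E\sum_{t=1}^T r(A_t),\qquad r(A)=\prod_{e\in A}(1-w(e))-\prod_{e\in A^*}(1-w(e))\in[0,1],$$

where the products run over distinct items.

### 2.2 Multi-Agent Extension with Asymmetry in Rewards

Items are now $M$-tuples, so $N=L^M$, and player $i$ chooses the $i$-th coordinate in every position. The players may agree on a strategy beforehand but cannot exchange messages. Everyone sees the resulting list, while each player's feedback comes from a private, independent copy of the draws. This is Problem B of Guo et al. (2025).

A player who has observed $e$ exactly $s$ times, with average $\hat w_s(e)$, uses the interval

$$[\mathrm{LCB}(e),\mathrm{UCB}(e)]=[\hat w_s(e)-c_s,\ \hat w_s(e)+c_s],\qquad c_s=\sqrt{1.5\log T/s}.$$

For $s=0$ the interval is the whole line. This is the radius in equation (4) of Guo et al. (2025) and in their proof. For a given player, we say that $a$ is *above* $b$, and $b$ is *below* $a$, if $\mathrm{LCB}(a)>\mathrm{UCB}(b)$.

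**Remark 1** *A deviation from the agreed schedule can put an item in the list twice. The copies share one draw, which we count as one observation. The counterexample does not depend on this convention, since it uses only rounds before the first deviation.*

## 3 Main Results and Algorithms

### 3.1 The Original Algorithm

`mCascadeUCB-Intervals` slides a window of $K$ items around the surviving items, one place per round, skipping those that have been removed. Reading the survivors in cyclic order from the start of the window gives a queue $Q$, whose first item we call the *head*.

Algorithm 1 describes both versions. **The original algorithm is obtained by deleting the two parts marked ★**, so that $P=\emptyset$ and $k=K$ throughout.

---

**Algorithm 1:** `mCascadeUCB-Intervals`, with optional pinning (★)

Start with all items in $Q$, in an agreed order, and with an empty set $P$ of *pinned* items. Write $k=K-|P|$. While $1\le k\le|Q|$, repeat the following *step*.

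1. The *window* is the first $k$ items of $Q$. The *plan* is the window followed by $P$ in the agreed order.
2. Using their own intervals, each player *flags* every window item that is
   - (R) below at least $k$ items of $Q$, or
   - ★ (A) above at least $|Q|-k$ items of $Q$.
3. For one round, each player follows the plan, but chooses a different component in the positions they flagged.
4. ★ If anything was flagged, the plan is used for a second round. Each player now deviates exactly in the positions they flagged by (A). The items planned for those positions join $P$.
5. All flagged items leave $Q$. If the head was not flagged, it moves to the back.

If the loop ends, play $P$ from then on, padded in an agreed way if necessary. Statistics are updated after every round, and play stops after round $T$.

---

Deviations are public, so all players hold the same $Q$ and $P$.

The proof of Guo et al. (2025) asserts, after their equation (7), that if a suboptimal item $e$ is shown in place of an optimal item $e^*$, then their intervals overlap. However, removing $e$ requires $K$ items above it. It can therefore lie far below $e^*$ and continue to displace it. The next theorem exploits this.

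**Theorem 2** *Let $2\le K<N$ and $0<\delta<1$. Take $w(1)=1$, $w(2)=\dots=w(K)=\delta$, and $w(e)=0$ for $e>K$. For every agreed order and every $T>2MN$, the original algorithm satisfies*

$$R_T\ge\Big(1-\frac{2MN}{T}\Big)(N-K)(1-\delta)^{K-1}\,n,\qquad n=\Big\lfloor\min\Big\{\frac TN,\ \frac{1.5\log T}{K\delta^2}\Big\}\Big\rfloor .$$

As $T\to\infty$, the coefficient of $\log T$ here has order $\delta^{-2}$, while in (1) it has order $\delta^{-1}$. Hence (1) fails for small $\delta$ and large $T$. For example, take $M=L=K=2$, $\delta=10^{-3}$ and $T=10^8$. Then $R_T>2.7\times10^7$, whereas the right side of (1) is less than $6.5\times10^6$.

The following bound is valid. For fixed $K$, it has the correct order in $\delta$ on these instances.

**Theorem 3** *On every instance, the original algorithm satisfies*

$$R_T\le\sum_{e=K+1}^{N}\sum_{e^*=1}^{K}\frac{23\,\Delta_{e,e^*}}{\Delta_{e,K}^2}\log T+(2M+1)N .$$

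If $w(1)-w(K)\le w(K)-w(K+1)$, then $\Delta_{e,e^*}\le2\Delta_{e,K}$, so Theorem 3 gives (1) for the unchanged algorithm. This includes every instance with $K=1$.

### 3.2 The Algorithm with Pinning

Test (A) stops a clearly optimal item from rotating out of the list. Pinned items are placed last, so they never prevent the head from being observed.

**Theorem 4** *On every instance, Algorithm 1 with pinning satisfies*

$$R_T\le\sum_{e=K+1}^{N}\frac{46K}{\Delta_{e,K}}\log T+(2M+2)N .$$

*In particular, it satisfies (1).*

The proofs are in Section 4. We count how often each suboptimal item is shown and how often each optimal item is left out. With pinning, the optimal items that are most costly to omit are the first to stop being omitted.

## 4 Regret Analysis

### 4.1 Upper Bounds

We may assume $T\ge3$, since otherwise $R_T\le2$ and both bounds are immediate.

Whether a player observes $e$ in a round does not depend on that round's draw for $e$. The player's successive observations of $e$ are thus i.i.d. Bernoulli variables, which we extend to a sequence of length $T$ by independent draws. Hoeffding's inequality (Hoeffding (1963)) states that the average of $s$ independent $[0,1]$-valued variables differs from its mean by more than $x$ with probability at most $2\exp(-2sx^2)$. By a union bound, the event

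$$\mathcal G=\Big\{|\hat w_s(e)-w(e)|\le\sqrt{\log T/s}\ \text{ for all players, all items } e,\text{ and all } 1\le s\le T\Big\}$$

satisfies

$$\mathbb P(\mathcal G^c)\le MNT\cdot2T^{-2}=2MN/T. \tag{2}$$

On $\mathcal G$, every interval contains its true mean. The rest of the argument is deterministic, and uses the following terms.

- A step is *quiet* if nothing is flagged. It lasts one round and shows the plan.
- Every item starts on *lap* 1 and begins its next lap whenever it moves to the back of $Q$.
- The *margin* of $e$ is $g(e)=w(K)-w(e)$ if $e$ is suboptimal, and $g(e)=w(e)-w(K+1)$ if $e$ is optimal. Put $\tau(e)=23\log T/g(e)^2$.

**Lemma 5** *On $\mathcal G$, the following hold for both versions of the algorithm.*

*(a) Between steps, $P$ contains only optimal items, and the other $k$ optimal items are in $Q$.*

*(b) While a suboptimal item $e$ is in $Q$, all lap numbers in $Q$ are at most $\tau(e)$. With pinning, this also holds for optimal $e$.*

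*(c) During one lap, an item is in the plan for at most $K$ steps. It is out of the plan for at most $u$ quiet steps, where $u$ is the number of suboptimal items in $Q$ at the first step of that lap.*

We first deduce the theorems and then prove the lemma.

**Proof (Theorems 3 and 4)** By (2), the event $\mathcal G^c$ contributes at most $2MN$ to $R_T$. Now work on $\mathcal G$. By (a), the loop can end only with $P=A^*$, after which there is no regret. Each step that is not quiet removes an item from $Q$. These steps therefore cost at most $N$ in total without pinning, and at most $2N$ with it.

Consider a quiet step with plan $A$. Turn $A^*$ into $A$ by exchanging, one pair at a time, an item $e^*\in A^*\setminus A$ for an item $e\in A\setminus A^*$. Each exchange increases $r$ by at most $\Delta_{e,e^*}=\Delta_{e,K}+\Delta_{K,e^*}$, because the other factors of the product lie in $[0,1]$. Thus

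$$r(A)\le\sum_{e\in A\setminus A^*}\Delta_{e,K}+\sum_{e^*\in A^*\setminus A}\Delta_{K,e^*}. \tag{3}$$

By (b) and (c), a suboptimal item $e$ is in at most $K\tau(e)$ plans. Let $m(e,e^*)$ be the number of laps of $e^*$ at whose first step $e$ is in $Q$. By (a) and (c), an optimal item $e^*$ is missing from at most $\sum_{e>K}m(e,e^*)$ quiet steps. Summing (3), the quiet steps cost at most

$$\sum_{e>K}\ \sum_{e^*\le K}\Big(\Delta_{e,K}\,\tau(e)+\Delta_{K,e^*}\,m(e,e^*)\Big). \tag{4}$$

Part (b) gives $m(e,e^*)\le\tau(e)$. Each summand of (4) is then at most $\Delta_{e,e^*}\tau(e)$, which proves Theorem 3.

With pinning, (b) also gives $m(e,e^*)\le\tau(e^*)$. Since $\Delta_{K,e^*}\le g(e^*)$,

$$\Delta_{K,e^*}\,m(e,e^*)\le g(e^*)\sqrt{\tau(e)\tau(e^*)}=\frac{23\log T}{\Delta_{e,K}} .$$

Each summand of (4) is then at most $46\log T/\Delta_{e,K}$, which proves Theorem 4. ■

**Proof (Lemma 5)** (a) The claim holds initially. Suppose it holds before a step. On $\mathcal G$, an item can be above another only if its mean is larger. So an optimal item of $Q$ is below at most $k-1$ items of $Q$, and fails (R). A suboptimal item of $Q$ is above at most $|Q|-k-1$ items of $Q$, and fails (A). The claim therefore holds after the step.

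(b) From front to back, the lap numbers in $Q$ have the form $\ell,\dots,\ell,\ell+1,\dots,\ell+1$, where the second block may be empty. Indeed, both deletion and moving the head to the back preserve this form. An item moves to the back only after being shown first in the list, where every player observes it. So if the head is on lap $s+1$, every player has observed every item of $Q$ at least $s$ times.

Take $s=\lceil20\log T/g(e)^2\rceil$, and suppose a step begins with $e$ at the head on lap $s+1$. For each item of $Q$, both ends of its interval are within

$$(1+\sqrt{1.5})\sqrt{\log T/s}\ \le\ \frac{1+\sqrt{1.5}}{\sqrt{20}}\,g(e)\ <\ \frac{g(e)}2$$

of its mean. If $e$ is suboptimal, it is therefore below all $k$ optimal items of $Q$, and (R) removes it. If $e$ is optimal, it is above all $|Q|-k$ suboptimal items of $Q$, and with pinning (A) removes it. So $e$ never passes lap $s+1$. While it remains in $Q$, all lap numbers are at most $s+2$, and $s+2\le\tau(e)$ because $\log T/g(e)^2\ge1$.

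(c) Within a lap, an item's position in $Q$ strictly decreases at each step. It is in the plan only when that position is at most $k\le K$, which gives the first claim.

Call the part of $Q$ behind the window the *waiting line*. By (a), its length at the first step of the lap is $|Q|-k=u$. The window shrinks only by one place for each item pinned out of it, so it never pushes an item back into the line. Vacancies in the window are filled from the front of the line, and items join the line only at the rear. A quiet step creates one vacancy and so advances every waiting item by one place. An item thus waits for at most $u$ quiet steps, and then stays in the window until its lap ends. ■

### 4.2 Lower Bound

**Proof (Theorem 2)** Assume $n\ge1$, as otherwise there is nothing to prove. Until the first flag, the queue rotates with period $N$, and each item is shown $K$ times per period.

Work on $\mathcal G$, and suppose that the first flag occurs within the first $nN$ rounds. At that moment each player has at most $Kn$ observations of each item, so every UCB is at least $c_{Kn}\ge\delta$. Every item $e\ne1$ has $\mathrm{LCB}(e)\le w(e)\le\delta$. Hence only item 1 can be above another item. Test (R) needs $K\ge2$ such items, which is a contradiction.

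On $\mathcal G$, the first $nN\le T$ rounds therefore consist of $n$ full periods, and item 1 is absent from $n(N-K)$ of these rounds. Since $w(1)=1$, each such round has

$$r(A_t)=\prod_{e\in A_t}(1-w(e))\ge(1-\delta)^{K-1}.$$

The theorem follows from (2) and $r\ge0$. ■

## 5 Conclusion

The bound (1) is false for `mCascadeUCB-Intervals`, because the algorithm keeps rotating its best item out of the list while it resolves a close contest between weaker ones. Theorem 3 accounts for this cost. Pinning certified items removes it, and the same lap count then proves (1) on all instances with smaller constants.
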